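\documentclass[10pt]{amsart}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Generalized Linnik densities and their duals]{Complete monotonicity of multivariate generalized Linnik densities and infinite divisibility of their duals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $q_{\alpha,\nu,n}(\Vert\mathbf{x}\Vert)$ be the density on $\mathbb{R}^n$ with characteristic function
\begin{equation*}
(1+\Vert\boldsymbol{t}\Vert^{\alpha})^{-\nu},\qquad \alpha\in(0,2],\ \nu>0.
\end{equation*}
This paper examines how far the complete monotonicity of $q_{\alpha,\nu,n}$ found by Lim and Teo can be improved. Its exact range is $\alpha\nu\le n+1$. When $\nu>n/\alpha$, logarithmic complete monotonicity would make the generalized Cauchy distribution, with density proportional to $(1+\Vert\mathbf{x}\Vert^{\alpha})^{-\nu}$, infinitely divisible. We show that there is an absolute constant $\alpha_0<2$ such that this distribution is not infinitely divisible for any $\alpha\in(\alpha_0,2)$, $n\ge2$ and $\nu>n/\alpha$, although it always is for $\alpha=2$. In high dimensions the critical index is $4/3$: for fixed $\alpha$, fixed $\nu-n/\alpha>0$ and all large $n$, the distribution is infinitely divisible if $\alpha<4/3$, and it is not if $4/3<\alpha<2$. For $n=1$, the sufficient condition $1<\alpha\nu\le2$ is asymptotically sharp as $\alpha\uparrow2$.
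\end{abstract}
\maketitle

\section{Introduction}
The distributions with characteristic functions $(1+|t|^{\alpha})^{-1}$, $\alpha\in(0,2]$, go back to the 1953 work of Linnik \cite{Lin}. Their densities were analyzed by Kotz, Ostrovskii and Hayfavi \cite{KOH}. Ostrovskii \cite{Ost} treated several variables, and Erdogan and Ostrovskii \cite{EO} treated arbitrary powers of the characteristic function. In \cite{LT}, Lim and Teo combined the two extensions and studied the density $q_{\alpha,\nu,n}(\Vert\mathbf{x}\Vert)$ defined by
\begin{equation}\label{def}
\int_{\mathbb{R}^n}e^{i\boldsymbol{t}\cdot\mathbf{x}}q_{\alpha,\nu,n}(\Vert\mathbf{x}\Vert)\,d^n\mathbf{x}=\frac{1}{(1+\Vert\boldsymbol{t}\Vert^{\alpha})^{\nu}},\qquad\alpha\in(0,2],\ \nu>0.
\end{equation}
They proved that $q_{\alpha,\nu,n}(r)$ is completely monotonic when $\alpha<2$ and $\alpha\nu\le2$, and also when $\alpha=2$ and $\nu\le(n+1)/2$. One may try to enlarge this range. One may also try to strengthen the conclusion to logarithmic complete monotonicity, which means that every positive power of the function is completely monotonic.

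The second question has a probabilistic meaning. For $\nu>n/\alpha$, let $\mathcal{C}_{\alpha,\nu,n}$ be the generalized Cauchy distribution on $\mathbb{R}^n$, whose density is proportional to $(1+\Vert\mathbf{x}\Vert^{\alpha})^{-\nu}$. As pointed out in \cite{LT}, it is dual to \eqref{def}, so that its characteristic function is $q_{\alpha,\nu,n}(\Vert\boldsymbol{t}\Vert)/q_{\alpha,\nu,n}(0)$. A bounded completely monotonic function of $\Vert\boldsymbol{t}\Vert$ or of $\Vert\boldsymbol{t}\Vert^2$ is positive definite. Hence $\mathcal{C}_{\alpha,\nu,n}$ is infinitely divisible as soon as $q_{\alpha,\nu,n}(r)$, or merely $q_{\alpha,\nu,n}(\sqrt{x})$, is logarithmically completely monotonic.

When $\alpha=2$, $\mathcal{C}_{\alpha,\nu,n}$ is Student's distribution, and it is infinitely divisible by Grosswald's theorem \cite{Gro}. When $\alpha\le1$, infinite divisibility follows from a theorem of Bosch and Simon \cite{BS}, as we recall in Section 2. For $n=\nu=1$, the question was asked by Yano, Yano and Yor \cite{YYY}. Wang \cite{Wan} recently answered it by proving infinite divisibility for all $\alpha\in(1,2]$, and Wang and Yin \cite{WY} went on to study self-decomposability in that case. One of Wang's proofs uses Kelker's theorem \cite{Kel} that scale mixtures of univariate Cauchy distributions are infinitely divisible. We know of no corresponding work for $n\ge2$ and $1<\alpha<2$.

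These results might suggest that infinite divisibility persists on the whole interval $1<\alpha<2$, at least while $q_{\alpha,\nu,n}$ is completely monotonic. The purpose of this paper is to show that it does not, and to locate the transition in high dimensions. Always assuming $\nu>n/\alpha$, we prove the following.

\smallskip
I. There is an absolute constant $\alpha_0<2$ such that $\mathcal{C}_{\alpha,\nu,n}$ is not infinitely divisible for any $\alpha\in(\alpha_0,2)$, $n\ge2$ and $\nu$ (Proposition \ref{gap}). Thus Student's index $\alpha=2$ is isolated.

II. If $1<\alpha<4/3$ and $\delta>0$, then $\mathcal{C}_{\alpha,\delta+n/\alpha,n}$ is infinitely divisible for $n\ge n_0(\alpha,\delta)$ (Proposition \ref{below}). If $4/3<\alpha<2$ and $n\ge n_1(\alpha)$, then $\mathcal{C}_{\alpha,\nu,n}$ is not infinitely divisible for any $\nu$ (Proposition \ref{gap}).

III. When $n=1$, the result of Lim and Teo gives infinite divisibility for $\nu\le2/\alpha$. For each $\eta>0$, infinite divisibility fails for all $\nu\ge1+\eta$ once $\alpha<2$ is close enough to $2$ (Proposition \ref{one}).

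\smallskip
The thresholds $\alpha_0,n_0,n_1$ come from compactness arguments and are not computed, and we leave the case $\alpha=4/3$ of II open. We also record that the exact range of complete monotonicity is $\alpha\nu\le n+1$, which follows quickly from an identity of James \cite{Jam}.

\section{Complete monotonicity of $q_{\alpha,\nu,n}(r)$}
We write $q=q_{\alpha,\nu,n}$ and
\begin{equation*}
a=\frac{\alpha}{2},\qquad b=\frac1a-1,\qquad m=\frac n2,\qquad \delta=\nu-\frac n\alpha .
\end{equation*}
The values $\alpha=1,\frac43,2$ correspond to $b=1,\frac12,0$. Random variables in a product are independent. Let $U_c$ be a gamma variable with density $u^{c-1}e^{-u}/\Gamma(c)$, and let $Z=Z_a$ be the positive stable variable with
\begin{equation*}
Ee^{-\lambda Z}=e^{-\lambda^a},\qquad EZ^{-s}=\frac{\Gamma(1+s/a)}{\Gamma(1+s)}\quad(\operatorname{Re}s>-a).
\end{equation*}
The variable $T=U_\nu^{1/a}Z$ has Laplace transform $(1+\lambda^a)^{-\nu}$. Therefore
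\begin{equation}\label{mix}
q(r)=E\left[(4\pi T)^{-m}e^{-r^2/(4T)}\right].
\end{equation}

\begin{proposition}\label{cm}
Let $\alpha\in(0,2]$ and $\nu>0$. If $\alpha\nu\le n+1$, then $q$ is completely monotonic. Otherwise $q$ is not convex.
\end{proposition}
\begin{proof}
By \cite[Proposition 2.8]{Jam}, $T$ has the law of $U_{a\nu}X$ for some positive variable $X$ (with $X=1$ if $a=1$). Then \eqref{mix} gives $q(r)=E[X^{-m}q_{2,a\nu,n}(r/\sqrt X)]$. This is completely monotonic when $a\nu\le(n+1)/2$, by the case $\alpha=2$ of \cite[Proposition 2.5]{LT}.

By \eqref{mix}, $q'(r)=-2\pi rq_{\alpha,\nu,n+2}(r)<0$. If $\alpha\nu>n+1$, the leading terms in \cite[Corollaries 3.3 and 3.10]{LT} show that $q'(0+)=0$. Hence $q$ is not convex.
\end{proof}

We shall use the following facts about hyperbolically completely monotone (HCM) functions on $(0,\infty)$, all from \cite[Chapters 3 and 5]{Bon}.

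\smallskip
(H1) The functions $y^c$ $(c\in\mathbb{R})$, $e^{-y}$ and $(1+y)^{-c}$ $(c>0)$ are HCM. So are products and convergent Laplace transforms of HCM functions.

(H2) The class of variables with an HCM density is closed under independent products and under powers with exponent of modulus at least $1$.

(H3) An HCM function $f$ extends holomorphically and without zeros to $|\arg y|<\pi$, and $\operatorname{Im}(yf'(y)/f(y))\le0$ for $\operatorname{Im}y>0$.

(H4) The Laplace transform $\phi$ of an HCM density extends holomorphically and without zeros to $|\arg x|<\pi$. Moreover $-\phi'(x)/\phi(x)=\int_0^\infty(x+w)^{-1}\sigma(dw)$ for a nonzero positive measure $\sigma$.

\smallskip
When $\delta>0$, put
\begin{equation}\label{phi}
\phi(x)=\frac{q(2\sqrt x)}{q(0)}=\frac{E[T^{-m}e^{-x/T}]}{ET^{-m}},\qquad z(x)=-\frac{x\phi'(x)}{\phi(x)}.
\end{equation}
If $z(x)/x$ is completely monotonic, then $\phi$ is logarithmically completely monotonic and $\mathcal{C}_{\alpha,\nu,n}$ is infinitely divisible. This always happens when $\alpha\le1$. Indeed, $Z$ then has an HCM density \cite{BS}, so $\phi$ is the Laplace transform of an HCM density by (H1) and (H2), and (H4) applies.

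\section{A factorization of $q_{\alpha,\nu,n}(r)$}
In this section $1<\alpha<2$ and $\delta>0$, so that $0<b<1$. The density of $Z$ is no longer HCM. We show that $\phi$ nevertheless has no zeros in the sector $|\arg x|<\pi b$, and that $z$ can be controlled there uniformly in $n$ and $\nu$. This sector is wider than a half-plane exactly when $\alpha<4/3$.

Let $\mathcal{B}$ be the class of functions $F$ that are holomorphic in $|\arg x|<\pi b$, positive on $(0,\infty)$, and satisfy $\operatorname{Im}F(x)\ge0$ for $\operatorname{Im}x>0$. These are the nonzero complete Bernstein functions of $x^{1/b}$, so by \cite[Theorem 6.2]{SSV},
\begin{equation}\label{cbf}
F(x)=c_0+c_1x^{1/b}+\int_0^\infty\frac{x^{1/b}}{x^{1/b}+w}\,\sigma(dw),\qquad c_0,c_1,\sigma\ge0.
\end{equation}
In particular $0\le xF'(x)/F(x)\le1/b$ for $x>0$. For $|\arg x|\le\theta<\pi b$ we have
\begin{equation}\label{bounds}
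|F(x)|\le CF(|x|)\le CF(1)(1+|x|)^{1/b},\qquad\left|\frac{xF'(x)}{F(x)}\right|\le C,
\end{equation}
where $C$ depends only on $b$ and $\theta$. The first two inequalities follow from \eqref{cbf}. The last one holds because $\log F(e^u)$ is holomorphic in $|\operatorname{Im}u|<\pi b$ with imaginary part bounded by $\pi$.

The next lemma is Kanter's factorization \cite{Kan}, together with a property of Kanter's variable found by Jedidi and Simon \cite{JS}. We include a proof. Let $P_\mu$ be a Pareto variable, with $P(P_\mu>v)=v^{-\mu}$ for $v\ge1$.

\begin{lemma}\label{kanter}
Let $c_b=b^b(1+b)^{-1-b}$. Then $Z$ has the law of $c_bU_1^{-b}K$, where the law of $K$ is a mixture of the laws of $P_\mu$, $\mu>0$.
\end{lemma}
\begin{proof}
The function $\chi(t)=\lfloor(1+b)t\rfloor-\lfloor t\rfloor-\lfloor bt\rfloor$ takes only the values $0$ and $1$, and vanishes near $0$. We have
\begin{equation*}
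\Phi(s):=\frac{c_b^s\,\Gamma(1+(1+b)s)}{\Gamma(1+s)\Gamma(1+bs)}=\exp\int_0^\infty\left(\frac1{s+t}-\frac1t\right)\chi(t)\,dt.
\end{equation*}
Indeed, the logarithms of the two sides vanish at $0$, have the same second derivative, and have first derivatives tending to $0$ at infinity. By \cite[Theorems 6.10 and 7.3]{SSV}, $\Phi$ is a Stieltjes function. Since $\Phi(0)=1$ and $\Phi(\infty)=0$, it is a mixture of the functions $\mu/(s+\mu)=EP_\mu^{-s}$. Comparing moments completes the proof.
\end{proof}

\begin{proposition}\label{factor}
We have $\phi=\phi_0R$, where both $R$ and $z_0(x)=-x\phi_0'(x)/\phi_0(x)$ belong to $\mathcal{B}$. The function $z_0$ increases from $0$ to $m+1/b$ on $(0,\infty)$, and its inverse satisfies
\begin{equation}\label{inverse}
z_0^{-1}(s)=s\,(a\delta+s)^{1+b}(m-s)^{-b}\,(1+o(1))
\end{equation}
as $s\to\infty$ and $b(m-s)\to\infty$, uniformly in $\alpha$, $\nu$ and $n$.
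\end{proposition}
\begin{proof}
For a positive variable $X$, let $h_X(x)$ be $x$ times its density. By \eqref{phi}, $\phi(x)=Ax^{-m}h_{U_mT}(x)$ with a constant $A>0$. Put
\begin{equation*}
Y=c_bU_mU_\nu^{1/a}U_1^{-b},\qquad\phi_0(x)=Ax^{-m}h_Y(x).
\end{equation*}
By Lemma \ref{kanter}, $R=\phi/\phi_0$ is a mixture of the functions $R_\mu=h_{YP_\mu}/h_Y$.

The density of $U_1P_\mu^{-1/b}$ is $b\mu e^{-y}\int_0^\infty(1+v)^{-b\mu}e^{-yv}dv$, which is HCM by (H1). Since $1/b>1$, (H2) shows that $Y^{1/b}$ and $(YP_\mu)^{1/b}$ both have HCM densities. Differentiating the identity $h_{YP_\mu}(x)=\mu x^{-\mu}\int_0^xh_Y(y)y^{\mu-1}dy$ gives
\begin{equation*}
\frac1{R_\mu(x)}=1+\frac{xh_{YP_\mu}'(x)}{\mu h_{YP_\mu}(x)}.
\end{equation*}
By (H3), the right side is holomorphic in $|\arg x|<\pi b$ and has nonpositive imaginary part for $\operatorname{Im}x>0$. It is positive on $(0,\infty)$, so it has no zeros by the open mapping theorem. Thus $R_\mu\in\mathcal{B}$. By \eqref{bounds} the mixture converges locally uniformly, and $R\in\mathcal{B}$.

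Writing $Y=U_mY'$, we see that $\phi_0(x)$ is a multiple of $E[Y'^{-m}e^{-x/Y'}]$, which is decreasing. Together with (H3), this gives $z_0\in\mathcal{B}$. The Mellin transform $\int_0^\infty\phi_0(x)x^{s-1}dx=A\,EY^{s-m}$ is finite exactly for $0<s<m+1/b$. The endpoints of this interval are therefore the limits of the increasing function $z_0$. On the interval, the transform is a constant multiple of
\begin{equation*}
e^{\Lambda(s)}:=c_b^s\,\Gamma(s)\,\Gamma(\delta+s/a)\,\Gamma(1+b(m-s)).
\end{equation*}
The probability density on $\mathbb{R}$ proportional to $e^{su}\phi_0(e^u)$ is log-concave. Its mode is $\log z_0^{-1}(s)$, its mean is $\Lambda'(s)$ and its variance is $\Lambda''(s)$. The mean and the mode of a unimodal law differ by at most $\sqrt3$ standard deviations \cite{JR}. Under the stated conditions, $\Lambda''(s)\to0$ and
\begin{equation*}
\Lambda'(s)=\log c_b+\log s+(1+b)\log(\delta+s/a)-b\log(b(m-s))+o(1).
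\end{equation*}
As $c_ba^{-1-b}b^{-b}=1$, this proves \eqref{inverse}.
\end{proof}

Since $z=z_0-xR'/R$, it follows that
\begin{equation}\label{close}
0\le z_0(x)-z(x)\le\frac1b\quad(x>0),\qquad|z_0(x)-z(x)|\le C\quad(|\arg x|\le\theta<\pi b),
\end{equation}
with $C$ independent of $n$ and $\nu$.

\section{Infinite divisibility in high dimensions when $\alpha<4/3$}
In this section $1<\alpha<4/3$, so that $\frac12<b<1$. Fix $\theta\in(\pi/2,\pi b)$. Let $\mathcal{H}$ be the contour that runs from $\infty e^{-i\theta}$ to $e^{-i\theta}$, follows the unit circle through $1$ to $e^{i\theta}$, and continues to $\infty e^{i\theta}$. Put
\begin{equation*}
\mathcal{I}F(t)=\frac1{2\pi i}\int_{\mathcal{H}}e^xF(x/t)\frac{dx}x,\qquad t>0.
\end{equation*}
If $F$ is holomorphic and bounded for $|\arg x|\le\theta$, then $F(x)/x$ is the Laplace transform of $\mathcal{I}F$ (see \cite[Theorem 2.6.1]{ABHN}). This applies to $z$, by Proposition \ref{factor}, \eqref{bounds} and \eqref{close}. So we have to show that $\mathcal{I}z\ge0$. We begin with the function that arises from \eqref{inverse} in the limit.

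\begin{lemma}\label{fuss}
For $x>0$, define $\zeta(x)\in(0,1)$ by $x=\zeta^{2+b}(1-\zeta)^{-b}$. Then $\zeta\in\mathcal{B}$, and $\mathcal{I}\zeta(t)>0$ for all $t>0$.
\end{lemma}
\begin{proof}
With $p=1+2/b>3$ and $y=x^{1/b}$, the equation is $y=\zeta^p/(1-\zeta)$. On the curve $\zeta=e^{i\tau}\sin p\tau/\sin(p-1)\tau$, $0<\tau<\pi/p$, we have $1-\zeta=-e^{ip\tau}\sin\tau/\sin(p-1)\tau$. Hence $y=-w(\tau)$ there, where
\begin{equation*}
w(\tau)=\frac{(\sin p\tau)^p}{\sin\tau\,(\sin(p-1)\tau)^{p-1}}.
\end{equation*}
Logarithmic differentiation shows that $w$ is decreasing, because $\tau\cot\tau$ decreases on $(0,\pi)$. The curve and the segment $[0,p/(p-1)]$ bound a domain whose boundary is mapped bijectively by $y$ onto $\mathbb{R}\cup\{\infty\}$. So $y$ maps this domain conformally onto the upper half-plane. Thus $\zeta\in\mathcal{B}$, and Stieltjes inversion gives
\begin{equation*}
\zeta(x)=\int_0^{w(0)}\frac{x^{1/b}}{x^{1/b}+w}f(w)\,dw,\qquad w^{1-1/p}f(w)\Big|_{w=w(\tau)}=\frac{\sin\tau}{\pi}\left(\frac{\sin\tau}{\sin(p-1)\tau}\right)^{1/p}.
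\end{equation*}
This is the known parametrization of the Fuss--Catalan density (see \cite{FL}). The last expression increases with $\tau$, and $1-1/p>2/3$. Therefore $w^{2/3}f(w)$ is a decreasing function of $w$.

Let $D=Z_{1/(2b)}^{-1/(2b)}$, so that $ED^j=j!/\Gamma(1+j/(2b))$. The function $x^{1/b-1}/(x^{1/b}+w)$ is the Laplace transform of
\begin{equation*}
\sum_{j=0}^\infty\frac{(-wt^{1/b})^j}{\Gamma(1+j/b)}=E\cos\left(t^{1/(2b)}D\sqrt w\right).
\end{equation*}
Substituting $w=v^2$, we obtain
\begin{equation*}
\mathcal{I}\zeta(t)=2E\int_0^\infty v^{-1/3}\cos\left(t^{1/(2b)}Dv\right)\,v^{4/3}f(v^2)\,dv.
\end{equation*}
The nonincreasing function $v^{4/3}f(v^2)$ is a positive superposition of indicators of intervals $(0,X)$. So it suffices to know that $\int_0^Xv^{-1/3}\cos v\,dv>0$ for all $X>0$. This is classical \cite[Chapter V, \S2]{Zyg}, and it can be checked directly. The least local minimum is at $X=3\pi/2$, where the integral equals
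\begin{equation*}
X^{2/3}\sum_{j=0}^\infty\frac{(-1)^jX^{2j}}{(2j)!\,(2j+2/3)}.
\end{equation*}
This alternating series exceeds the sum of its first six terms, which is $0.014\ldots$
\end{proof}

\begin{proposition}\label{below}
Let $1<\alpha<4/3$ and $\delta>0$. There exists $n_0(\alpha,\delta)$ such that, for $n\ge n_0$ and $\nu=\delta+n/\alpha$, the function $q_{\alpha,\nu,n}(\sqrt x)$ is logarithmically completely monotonic and $\mathcal{C}_{\alpha,\nu,n}$ is infinitely divisible.
\end{proposition}
\begin{proof}
Let $v_n=a^{-1/a}m^b$, and write $\phi_n(x)$, $z_n(x)$, $z_{0,n}(x)$ for the values of $\phi$, $z$, $z_0$ at $x/v_n$. Mellin inversion in \eqref{phi} gives, for large $n$, $j\ge0$ and $|\arg x|<\pi$,
\begin{equation}\label{mb}
(-x)^j\phi_n^{(j)}(x)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{\Gamma(s+j)\Gamma(\delta+s/a)}{\Gamma(\delta)}M_n(s)x^{-s}ds,
\end{equation}
where $M_n(s)=v_n^sEZ^{s-m}/EZ^{-m}$. By Stirling's formula, $M_n(s)\to1$ locally uniformly. Since $|M_n(s)|\le M_n(\operatorname{Re}s)$, these functions are uniformly bounded on any fixed vertical strip for large $n$. Hence $\phi_n$ converges locally uniformly to $\phi_\infty(x)=E\exp(-xU_\delta^{-1/a})$. By (H2) and (H4),
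\begin{equation*}
z_n(x)\longrightarrow z_\infty(x)=\int_0^\infty\frac{x}{x+w}\,\sigma(dw),\qquad\sigma\ne0.
\end{equation*}
In particular $z_{0,n}(1)$ is bounded. By \eqref{bounds} and \eqref{close},
\begin{equation}\label{dom}
|z_n(x)|\le C(1+|x|)^{1/b}
\end{equation}
on every closed subsector of $|\arg x|<\pi b$, uniformly in $n$.

Suppose that $\mathcal{I}z_n(t_n)\le0$ along a sequence $n\to\infty$. We may assume that $t_n$ converges in $[0,\infty]$. Each of the three possible cases leads to a contradiction.

\smallskip
\emph{Case 1: $t_n\to t\in(0,\infty)$.} By \eqref{dom} and dominated convergence, $\mathcal{I}z_n(t_n)$ tends to $\mathcal{I}z_\infty(t)=\int e^{-wt}\sigma(dw)>0$.

\smallskip
\emph{Case 2: $t_n\to\infty$.} Put $\gamma=a\delta$, fix an integer $k>\gamma$, and let $G_n(x)=(-x)^k(\log\phi_n)^{(k)}(x)$. By \eqref{dom} and Cauchy's estimates, $|G_n(x)|\le C(1+|x|)^{1/b}$ for $|\arg x|\le\theta$. Integration by parts gives
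\begin{equation*}
\mathcal{I}z_n(t)=\frac1{2\pi i}\int_{\mathcal{H}}e^xx^{-k}G_n(x/t)\,dx.
\end{equation*}
Move the line of integration in \eqref{mb} to the left. For each small $\epsilon>0$, this gives the following estimates as $x\to0$ in the sector, uniformly for large $n$:
\begin{equation*}
\begin{split}
\phi_n(x)&=1+O(|x|^\epsilon),\qquad x^j\phi_n^{(j)}(x)=O\left(|x|^{\min(j,\gamma)-\epsilon}\right)\quad(1\le j<k),\\
(-x)^k\phi_n^{(k)}(x)&=\frac{a\Gamma(k-\gamma)}{\Gamma(\delta)}M_n(-\gamma)x^\gamma+O(|x|^{\gamma+\epsilon}).
\end{split}
\end{equation*}
The difference $G_n-(-x)^k\phi_n^{(k)}/\phi_n$ is a linear combination of products of at least two factors $x^j\phi_n^{(j)}/\phi_n$, whose indices $j\ge1$ add up to $k$. For each such product $\sum\min(j,\gamma)>\gamma$, so the difference is $o(|x|^\gamma)$ uniformly. It follows that $|G_n(x)|\le C|x|^\gamma(1+|x|)^{1/b}$ on the whole sector. Dominated convergence and Hankel's formula now yield
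\begin{equation*}
t_n^\gamma\,\mathcal{I}z_n(t_n)\longrightarrow\frac{a\Gamma(k-\gamma)}{\Gamma(\delta)}\cdot\frac1{2\pi i}\int_{\mathcal{H}}e^xx^{\gamma-k}dx=\frac a{\Gamma(\delta)}>0.
\end{equation*}

\smallskip
\emph{Case 3: $t_n\to0$.} Put $s_n=z_{0,n}(1/t_n)$. Since $z_{0,n}$ increases and $z_{0,n}\ge z_n$, we have $\liminf s_n\ge z_\infty(x)$ for every $x>0$. The function $z_\infty$ is unbounded, because the Mellin transform of $\phi_\infty$ is finite for all $s>0$. Thus $s_n\to\infty$.

The functions $F_n(x)=z_{0,n}(x/t_n)/s_n$ belong to $\mathcal{B}$ and equal $1$ at $x=1$. By \eqref{bounds} and Montel's theorem, we may assume that $F_n\to F$ locally uniformly and that $s_n/m\to\beta\in[0,1]$. By \eqref{bounds} and \eqref{close}, $\mathcal{I}z_n(t_n)/s_n\to\mathcal{I}F(1)$. It remains to show that this limit is positive.

If $\beta=1$, then $F\le1$ on $(0,\infty)$, since $z_{0,n}\le m+1/b$. As $F$ is nondecreasing and holomorphic with $F(1)=1$, we get $F\equiv1$ and $\mathcal{I}F(1)=1$.

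If $\beta<1$, apply \eqref{inverse} at $s_n$ and at $\lambda s_n$, where $\lambda>0$ and $\beta\lambda<1$. This gives
\begin{equation*}
F\left(\lambda^{2+b}\left(\frac{1-\beta}{1-\beta\lambda}\right)^b\right)=\lambda.
\end{equation*}
For $\beta=0$ we find $F(x)=x^{1/(2+b)}$, and $\mathcal{I}F(1)=1/\Gamma\left(\frac{1+b}{2+b}\right)>0$. For $0<\beta<1$ we find $F(x)=\zeta(x/t)/\beta$ with $t=\beta^{-2-b}(1-\beta)^b$, and $\mathcal{I}F(1)>0$ by Lemma \ref{fuss}.
\end{proof}

The dependence of $n_0$ on $\delta$ cannot be removed. For fixed $n$ and $\nu\to\infty$, a rescaling of $\mathcal{C}_{\alpha,\nu,n}$ tends to the law with density proportional to $\exp(-\Vert\mathbf{x}\Vert^\alpha)$. For $1<\alpha<2$, the tails of this law are too light for a non-Gaussian infinitely divisible law \cite[Theorem 26.1]{Sat}.

\section{Failure of infinite divisibility}
In this section we argue with sequences of parameters $(\alpha,\nu,n)$ such that $1<\alpha<2$ and $\nu>n/\alpha$. The index of the sequence is usually suppressed, and we pass to subsequences freely. The multivariate and univariate cases need different arguments.

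\subsection{$n\ge2$}
Put $L=\log(1/b)$. There are three regimes, according to the size of $m$ relative to $1/b$ and $L$. The first two rely on Schoenberg's theorem \cite{Sch}: if $F$ is continuous on $[0,\infty)$ and $F(\Vert\boldsymbol{t}\Vert^2)$ is positive definite in every dimension, then $F$ is completely monotonic. We need a version that allows unbounded limits.

\begin{lemma}\label{schoen}
Let $n_k\to\infty$. Let $f_k$ be positive, continuous and nonincreasing on $[0,\infty)$, with $f_k(x)\le\max(1,x^{-3/4})$. If $f_k(\Vert\boldsymbol{t}\Vert^2)$ is positive definite on $\mathbb{R}^{n_k}$, then a subsequence converges pointwise on $(0,\infty)$ to a completely monotonic function.
\end{lemma}
\begin{proof}
By Helly's theorem, we may assume that $f_k\to f$ pointwise. Put
\begin{equation*}
F_k(x)=\int_0^\infty f_k(x+y)e^{-y}dy=\frac1\pi\int_{\mathbb{R}^2}f_k(x+\Vert\mathbf{v}\Vert^2)e^{-\Vert\mathbf{v}\Vert^2}d^2\mathbf{v}.
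\end{equation*}
The Gaussian has a positive Fourier transform, so Bochner's theorem shows that $F_k(\Vert\boldsymbol{t}\Vert^2)$ is positive definite on $\mathbb{R}^{n_k-2}$. By dominated convergence, $F_k$ tends on $[0,\infty)$ to the continuous function $F(x)=e^x\int_x^\infty f(y)e^{-y}dy$. By Schoenberg's theorem, $F$ is completely monotonic, and hence so is $F-F'$. Finally $f=F-F'$ almost everywhere, and so everywhere, since $f$ is monotonic.
\end{proof}

\begin{lemma}\label{reg1}
There is no sequence of infinitely divisible laws $\mathcal{C}_{\alpha,\nu,n}$ with $bm\to\infty$ and $b\to b_0\in[0,\frac12)$.
\end{lemma}
\begin{proof}
Suppose there is one. We may assume that $a\delta/(a\delta+m)\to\kappa\in[0,1]$. Put $x_*=m^{1-b}(a\delta+m)^{1+b}$ and $A(\lambda)=\lambda(\kappa+(1-\kappa)\lambda)^{1+b_0}$. By \eqref{inverse},
\begin{equation*}
z_0^{-1}(\lambda m)/x_*\longrightarrow A(\lambda)(1-\lambda)^{-b_0},\qquad0<\lambda<1.
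\end{equation*}
Let $\xi(x)$ be the inverse of the function on the right. When $b_0=0$, extend it by $\xi(x)=1$ for $x\ge1$. By \eqref{close}, and since $z_0$ increases to $m+1/b=m+o(m)$, we have $z(x_*x)/m\to\xi(x)$ boundedly on $(0,\infty)$. The functions $(\phi(x_*x)/\phi(x_*))^{1/n}$ eventually satisfy the hypotheses of Lemma \ref{schoen}, and they converge to
\begin{equation*}
f(x)=\exp\left(-\frac12\int_1^x\xi(y)\frac{dy}y\right).
\end{equation*}
So $f$ is completely monotonic, and $\xi=-2xf'/f$ extends meromorphically to $\operatorname{Re}x>0$. This is impossible if $b_0=0$, because $\xi$ is then constant on $[1,\infty)$ but not on $(0,\infty)$.

Let $b_0>0$. The equation for $\xi$ is $1-\xi=wA(\xi)^{1/b_0}$, where $w=x^{-1/b_0}$. By the implicit function theorem and analytic continuation, for large $|x|$ in the half-plane $\xi$ is given by a convergent real power series $1-w+O(w^2)$. The ray $x=\rho e^{i\pi b_0}$, $\rho>0$, lies in the half-plane because $b_0<\frac12$, and $w<0$ on it. Thus for large $\rho$ we have $\xi>1$ and
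\begin{equation*}
\rho=\Theta(\xi),\qquad\text{where}\quad\Theta(\lambda)=A(\lambda)(\lambda-1)^{-b_0}.
\end{equation*}
The function $\Theta$ decreases near $1$ and tends to infinity at both ends of $(1,\infty)$. Let $\lambda_*$ be its first critical point. By analytic continuation along the ray, $\xi(\rho e^{i\pi b_0})$ is the inverse of $\Theta|_{(1,\lambda_*)}$ for all $\rho>\Theta(\lambda_*)$. As $\rho$ decreases to $\Theta(\lambda_*)>0$, this function stays bounded while its derivative does not. A meromorphic function cannot behave in this way.
\end{proof}

In the other two regimes $b\to0$, and we use the small polynomial tail of $Z$. Put $S=(U_\nu/\nu)^{1/a}$ and $W=SZ=\nu^{-1/a}T$.

\begin{lemma}\label{tails}
Let $\nu\ge\max(1,m)$ and $0<\eta\le1$. There are absolute constants $c,y_0>0$ such that $P(\frac14\le S\le4)\ge c$ and
\begin{gather}
P(Z>1+\eta)\le\frac{b}{\sqrt{1+\eta}-1},\qquad P(S>B)\le\left(2e^{-\sqrt B/2}\right)^m\quad(B\ge4),\label{up}\\
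P(y\le W\le(1+\eta)y)\ge c\eta b/y\qquad(y\ge y_0).\label{low}
\end{gather}
\end{lemma}
\begin{proof}
Recall that $\frac12<a<1$. The probability $P(\frac12\le U_\nu/\nu\le2)$ is positive and continuous in $\nu$, and it tends to $1$ as $\nu\to\infty$. This gives the first claim. The bound for $P(S>B)$ follows from $Ee^{U_\nu/2}=2^\nu$. The density of $Z$ has the classical expansion (see \cite[\S14]{Sat})
\begin{equation*}
\frac1\pi\sum_{j=1}^\infty\frac{\Gamma(1+aj)}{j!}\sin(\pi j(1-a))\,t^{-aj-1}.
\end{equation*}
Here $\Gamma(1+aj)\le j!$ and $|\sin\pi j(1-a)|\le j\sin\pi(1-a)\le\pi jab$. Termwise integration gives the first bound in \eqref{up}. The same estimates show that the first term dominates when $t$ exceeds an absolute constant. The density is then at least an absolute multiple of $bt^{-2}$. Conditioning on $S\in[\frac14,4]$ gives \eqref{low}.
\end{proof}

The hypothesis $\nu\ge\max(1,m)$ holds automatically when $n\ge2$, since $\nu>m/a$.

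\begin{lemma}\label{reg2}
There is no sequence of infinitely divisible laws $\mathcal{C}_{\alpha,\nu,n}$ with $b\to0$, $bm=O(1)$ and $L=O(m)$.
\end{lemma}
\begin{proof}
Suppose there is one. Then $m\to\infty$ and $b\log m\to0$, and we may assume that $L/m\to\kappa<\infty$. The function $\omega(v)=ve^{1-v}$ increases to $1$ on $(0,1]$ and decreases on $[1,\infty)$. Put $H(x)=E[\omega(x/W)^m]\le1$. By \eqref{mix}, $x^{-1/2}H(x)^{1/n}$ is a multiple of $q(2\nu^{1/\alpha}\sqrt{mx})^{1/n}$, so Lemma \ref{schoen} applies to it. Hence we may assume that $H^{1/m}$ converges to a real analytic function $h$ on $(0,\infty)$.

For $x\ge y_0$, \eqref{low} gives $H(x)\ge\omega(1/(1+\eta))^mc\eta b/x$. Since $\eta$ is arbitrary, $h(x)\ge e^{-\kappa}$. For $B\ge4$ and $x\ge2B$,
\begin{equation*}
H(x)\le P(Z>2)+P(S>B)+\omega(x/(2B))^m.
\end{equation*}
Taking first $B$ and then $x$ large, we see from \eqref{up} that $h(x)\le e^{-\kappa}$ for all large $x$. By analyticity, $h\equiv e^{-\kappa}$.

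On the other hand, $H(x)\le P(W<\sqrt x)+\omega(\sqrt x)^m$ for $x<1$. With $\lambda=m/\sqrt x$,
\begin{equation*}
P(W<\sqrt x)\le e^{m}Ee^{-\lambda W}=e^m(1+\lambda^a/\nu)^{-\nu}\le e^m(1+\lambda^a/m)^{-m}.
\end{equation*}
Since $b\log m\to0$, we have $\lambda^a/m\to x^{-1/2}$. Therefore $h(x)\le e\sqrt x$, which is a contradiction for small $x$.
\end{proof}

In the last regime the dimension may stay bounded. We use the planar checkerboard configuration, familiar from geostatistics, which shows that $(1-\Vert\boldsymbol{t}\Vert)_+$ is not positive definite on $\mathbb{R}^2$ (see \cite{AJ}).

\begin{lemma}\label{reg3}
There is no sequence with $n\ge1$, $\nu\ge\max(1,m)$, $b\to0$ and $m=o(L)$ along which all positive powers of $q(\Vert\boldsymbol{t}\Vert)$ are positive definite on $\mathbb{R}^2$.
\end{lemma}
\begin{proof}
Put $G(r)=E[W^{-m}e^{-r^2/W}]$, which is a rescaling of $q$, and $G_0(r)=Ee^{-r^2/S}$. Define $\rho$ by $G_0(\rho)=b$, and consider the decreasing function
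\begin{equation*}
u(r)=1+L^{-1}\log G(\rho r).
\end{equation*}
We claim that

(i) eventually $u(r)\le1+(2m/L)\log(1/r)$ for all $r>0$;

(ii) $u(r)\to0$ for each $r>1$;

(iii) $\liminf u(r)\ge1-r$ for each $r\in(0,1)$.

\smallskip
Let $B=(6L/m)^2$. Then $m\log B=o(L)$, and eventually $P(S>B)\le b^2$ by \eqref{up}. From $ce^{-4\rho^2}\le G_0(\rho)\le e^{-\rho^2/B}+b^2$, we eventually get $L/5\le\rho^2\le2LB$. In particular $\rho^2/m\to\infty$. We shall also use the elementary inequality
\begin{equation}\label{elem}
W^{-m}e^{-x/W}\le(m/x)^m,\qquad x>0.
\end{equation}
Taking $x=\rho^2r^2$ gives (i).

For (ii), keep $x=\rho^2r^2$ and choose $\eta\in(0,1)$ with $r^2(1-\eta)\ge1+\eta$. Eventually $\eta x\ge m$, so \eqref{elem} and \eqref{up} give
\begin{equation*}
G(\rho r)\le Ee^{-(1-\eta)x/W}\le P(Z>1+\eta)+G_0(\rho)=O(b).
\end{equation*}
With $y=x/m$, \eqref{low} gives $G(\rho r)\ge(2ey)^{-m}cb/y$. This is $be^{-o(L)}$, because $y=O((L/m)^3)$. Thus (ii) holds.

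For (iii), let $J(g)=P(U_\nu/\nu>g)$ and $k(v)=e^{-v}J((\rho^2/v)^a)$. Then $\int_0^\infty k=P(U_1S>\rho^2)=b$. Since $e^vk(v)$ increases, $k(v)\le\int_v^\infty k\le b$. As $\nu\ge1$, the function $J$ is log-concave, and $J(0)=1$. Hence $J(sg)\ge J(g)^s$ for $0<s<1$. For $0<\lambda<1$, it follows that
\begin{equation*}
G_0(\lambda\rho)=\lambda\int_0^\infty e^{-\lambda v}J\left(\lambda^a(\rho^2/v)^a\right)dv\ge\lambda\int_0^\infty k(v)^{\lambda^a}dv\ge\lambda b^{\lambda^a}.
\end{equation*}
For $r<\lambda<1$, restricting the expectation to $S\le B$ and $r^2/\lambda^2\le Z\le2$ gives
\begin{equation*}
G(\rho r)\ge P(r^2/\lambda^2\le Z\le2)\,(2B)^{-m}\left(G_0(\lambda\rho)-b^2\right).
\end{equation*}
Since $Z\to1$ in probability, $\liminf u(r)\ge1-\lambda$. Letting $\lambda\downarrow r$ proves (iii).

Now let $\sigma=\sum_{i,j=1}^{20}(-1)^{i+j}\sigma_{ij}$, where $\sigma_{ij}$ is the uniform probability measure on the disc of radius $0.005$ centred at $(0.72i,0.72j)$. The total mass of $\sigma$ is zero. If all powers $G^\epsilon$ are positive definite on $\mathbb{R}^2$, then letting $\epsilon\to0$ in $(G^\epsilon-1)/\epsilon$ shows that
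\begin{equation*}
\iint u(\Vert\mathbf{x}-\mathbf{y}\Vert)\,\sigma(d\mathbf{x})\sigma(d\mathbf{y})\ge0.
\end{equation*}
By (i), each of the $400$ diagonal terms is at most $1+o(1)$. There are $1520$ ordered pairs of nearest neighbours. They have opposite signs and involve distances at most $0.73$, so by (iii) each contributes at most $-0.27+o(1)$. All other pairs involve distances at least $0.72\sqrt2-0.01>1$, so they contribute $o(1)$ by (ii) and monotonicity. The total is at most $400-410.4+o(1)$, a contradiction.
\end{proof}

Combining the three regimes, we obtain the following.

\begin{proposition}\label{gap}
I. There is an absolute constant $\alpha_0<2$ such that $\mathcal{C}_{\alpha,\nu,n}$ is not infinitely divisible whenever $\alpha_0<\alpha<2$, $n\ge2$ and $\nu>n/\alpha$.\\
II. For every $\alpha'\in(4/3,2)$ there exists $n_1(\alpha')$ such that $\mathcal{C}_{\alpha,\nu,n}$ is not infinitely divisible whenever $\alpha'\le\alpha<2$, $n\ge n_1$ and $\nu>n/\alpha$.
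\end{proposition}
\begin{proof}
If I fails, there is a sequence of infinitely divisible laws with $n\ge2$ and $b\to0$. Along a subsequence, either $bm\to\infty$, or $bm=O(1)$ and $L=O(m)$, or $m=o(L)$. These possibilities are excluded by Lemmas \ref{reg1}, \ref{reg2} and \ref{reg3}. In the last case we restrict the characteristic function to a plane.

If II fails, there is a sequence of infinitely divisible laws with $n\to\infty$ and $b\to b_0\in[0,\frac12)$. Part I excludes $b_0=0$, and Lemma \ref{reg1} excludes $b_0>0$.
\end{proof}

Proposition \ref{cm}, Proposition \ref{gap} and Lemma \ref{reg3} show that complete monotonicity cannot in general be strengthened to its logarithmic form, even for Linnik's original density.

\begin{corollary}
The function $q_{\alpha,\nu,n}(r)$ is completely monotonic, but neither it nor $q_{\alpha,\nu,n}(\sqrt x)$ is logarithmically completely monotonic, in each of the following cases:\\
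(i) $n<\alpha\nu\le n+1$, and $\alpha,n$ are as in either part of Proposition \ref{gap};\\
(ii) $n=\nu=1$, and $\alpha<2$ is sufficiently close to $2$.
\end{corollary}

\subsection{$n=1$}
On the line the checkerboard is not available, and complete monotonicity does imply infinite divisibility. We show that near $\alpha=2$ there is asymptotically nothing more.

\begin{proposition}\label{one}
I. If $\alpha\in(0,2]$ and $1<\alpha\nu\le2$, then $\mathcal{C}_{\alpha,\nu,1}$ is infinitely divisible.\\
II. For every $\eta>0$ there exists $\alpha_1\in(1,2)$ such that $\mathcal{C}_{\alpha,\nu,1}$ is not infinitely divisible whenever $\alpha_1<\alpha<2$ and $\nu\ge1+\eta$.
\end{proposition}
\begin{proof}
Part I is the argument of \cite{Kel,Wan} applied to \cite[Proposition 2.5]{LT}. The function $q$ is completely monotonic, hence log-convex. So every positive power of $q(|t|)/q(0)$ is a characteristic function by P\'olya's criterion.

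Suppose that II fails along a sequence with $\alpha\to2$ and $\nu\to\nu_0\in(1,\infty]$. Put $F(w)=(1+w/\nu)^{-\nu}$. Let $Q$ and $M$ be the densities with characteristic functions $F(|t|^\alpha)$ and $F(t^2)$. Then $Q$ is a rescaling of $q$. The function $M$ is the density of the difference of two independent copies of $U_\nu/\sqrt\nu$, so it is even and log-concave. Since $F(w)\le1/(1+w)$ for $w\ge0$, both $Q$ and $M$ converge uniformly to the same density $M_0$. This density is Gaussian if $\nu_0=\infty$. Otherwise $M_0(r)\sim Cr^{\nu_0-1}e^{-\sqrt{\nu_0}\,r}$ as $r\to\infty$, by \cite[Proposition 3.1]{LT}. Put $g=-\log(M/M(0))$ and $g_0=-\log(M_0/M_0(0))$. In both cases,
\begin{equation}\label{unb}
g_0(r)-2g_0(r/2)\longrightarrow\infty\qquad\text{as }r\to\infty.
\end{equation}

We need a uniform version of the leading term in \cite[Proposition 3.4]{LT}. Rotating the contour gives
\begin{equation*}
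Q(r)-M(r)=\frac1\pi\operatorname{Re}\int_0^{\infty e^{i\pi/4}}e^{irt}\left(F(t^\alpha)-F(t^2)\right)dt.
\end{equation*}
For $\operatorname{Re}w\ge0$ we have $|F''(w)|\le2$, and so $|F'(w)+1|\le2|w|$. We may assume that $\alpha\ge1.9$. Differentiating $F(t^\beta)+t^\beta$ with respect to $\beta\in[\alpha,2]$, we find that on the ray
\begin{equation*}
F(t^\alpha)-F(t^2)=t^2-t^\alpha+O\left((2-\alpha)(|t|^{7/2}+|t|^5)\right).
\end{equation*}
Hence, with an absolute implied constant,
\begin{equation}\label{split}
Q(r)=M(r)+\epsilon r^{-1-\alpha}\left(1+O(r^{-3/2})\right)\quad(r\ge1),\qquad\epsilon=\frac{\Gamma(1+\alpha)}\pi\sin\frac{\pi\alpha}2.
\end{equation}

Let $\rho$ be the largest root of $M(\rho)=\epsilon\rho^{-1-\alpha}$. Since $\epsilon\to0$, $M\to M_0>0$ and each $M$ decays exponentially, this root eventually exists, and both $\rho$ and $g(\rho)$ tend to infinity. Put $d_j=\log(Q(j\rho/2)/M(\rho))$. Then $d_0=g(\rho)+o(1)$, and \eqref{split} gives $d_1\ge g(\rho)-g(\rho/2)$. For $j\ge2$, convexity gives $g(j\rho/2)\ge jg(\rho)/2$, and so \eqref{split} yields
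\begin{equation*}
d_j=-(1+\alpha)\log(j/2)+O\left(j^{-3/2}+j^3e^{-(j/2-1)g(\rho)}\right).
\end{equation*}
The sum of the error terms is bounded along the sequence. By infinite divisibility, the quadratic form of $\log Q$ is nonnegative on signed measures of total mass zero. Applying this to alternating signs at the points $j\rho/2$, $1\le j\le N$, with $N$ even, we get
\begin{equation*}
d_0+2\sum_{j=1}^{N-1}(-1)^j\left(1-\frac jN\right)d_j\ge0.
\end{equation*}
The Ces\`aro means of $\sum(-1)^j\log(j/2)$ are bounded. Letting $N\to\infty$ therefore gives $2d_1-d_0\le C$, and hence $g(\rho)-2g(\rho/2)\le C+o(1)$. By convexity, $g(r)-2g(r/2)$ is nondecreasing in $r$. Since $\rho\to\infty$, we conclude that $g_0(r)-2g_0(r/2)\le C$ for all $r$. This contradicts \eqref{unb}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABHN} W. Arendt, C. J. K. Batty, M. Hieber and F. Neubrander, \emph{Vector-valued Laplace transforms and Cauchy problems}, 2nd ed., Birkh\"auser, 2011.
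\bibitem{AJ} M. Armstrong and R. Jabin, \emph{Variogram models must be positive-definite}, Math. Geol. \textbf{13} (1981), 455--459.
\bibitem{Bon} L. Bondesson, \emph{Generalized gamma convolutions and related classes of distributions and densities}, Lecture Notes in Statistics \textbf{76}, Springer, 1992.
\bibitem{BS} P. Bosch and T. Simon, \emph{A proof of Bondesson's conjecture on stable densities}, Ark. Mat. \textbf{54} (2016), 31--38.
\bibitem{EO} M. B. Erdogan and I. V. Ostrovskii, \emph{Analytic and asymptotic properties of generalized Linnik probability densities}, J. Math. Anal. Appl. \textbf{217} (1998), 555--578.
\bibitem{FL} P. J. Forrester and D.-Z. Liu, \emph{Raney distributions and random matrix theory}, J. Stat. Phys. \textbf{158} (2015), 1051--1082.
\bibitem{Gro} E. Grosswald, \emph{The Student $t$-distribution of any degree of freedom is infinitely divisible}, Z. Wahrsch. Verw. Gebiete \textbf{36} (1976), 103--109.
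\bibitem{Jam} L. F. James, \emph{Lamperti-type laws}, Ann. Appl. Probab. \textbf{20} (2010), 1303--1340.
\bibitem{JS} W. Jedidi and T. Simon, \emph{Further examples of GGC and HCM densities}, Bernoulli \textbf{19} (2013), 1818--1838.
\bibitem{JR} N. L. Johnson and C. A. Rogers, \emph{The moment problem for unimodal distributions}, Ann. Math. Statist. \textbf{22} (1951), 433--439.
\bibitem{Kan} M. Kanter, \emph{Stable densities under change of scale and total variation inequalities}, Ann. Probab. \textbf{3} (1975), 697--707.
\bibitem{Kel} D. Kelker, \emph{Infinite divisibility and variance mixtures of the normal distribution}, Ann. Math. Statist. \textbf{42} (1971), 802--808.
\bibitem{KOH} S. Kotz, I. V. Ostrovskii and A. Hayfavi, \emph{Analytic and asymptotic properties of Linnik's probability densities I, II}, J. Math. Anal. Appl. \textbf{193} (1995), 353--371 and 497--521.
\bibitem{LT} S. C. Lim and L. P. Teo, \emph{Analytic and asymptotic properties of multivariate generalized Linnik's probability densities}, arXiv:0903.5344.
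\bibitem{Lin} Yu. V. Linnik, \emph{Linear forms and statistical criteria I, II}, Ukrain. Mat. Zh. \textbf{5} (1953), 207--243 and 247--290.
\bibitem{Ost} I. V. Ostrovskii, \emph{Analytic and asymptotic properties of multivariate Linnik's distribution}, Mat. Fiz. Anal. Geom. \textbf{2} (1995), 436--455.
\bibitem{Sat} K. Sato, \emph{L\'evy processes and infinitely divisible distributions}, Cambridge University Press, 1999.
\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v{c}ek, \emph{Bernstein functions}, 2nd ed., de Gruyter, 2012.
\bibitem{Sch} I. J. Schoenberg, \emph{Metric spaces and completely monotone functions}, Ann. of Math. \textbf{39} (1938), 811--841.
\bibitem{Wan} M. Wang, \emph{Infinite divisibility of $\alpha$-Cauchy distributions}, arXiv:2512.23164.
\bibitem{WY} M. Wang and S. Yin, \emph{Self-decomposability of $\alpha$-Cauchy distributions}, arXiv:2609.18536.
\bibitem{YYY} K. Yano, Y. Yano and M. Yor, \emph{On the laws of first hitting times of points for one-dimensional symmetric stable L\'evy processes}, S\'eminaire de Probabilit\'es XLII, Lecture Notes in Math. \textbf{1979}, Springer, 2009, 187--227.
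\bibitem{Zyg} A. Zygmund, \emph{Trigonometric series}, Vol. I, 2nd ed., Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
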